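# THE NOVELTY TRAP, DRAW BY DRAW: A SHORT PROOF OF THE PHASE THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A research agent with noisy measurements can gain more from revisiting a strong idea than from trying a new one. The phase theorem of *The Novelty Trap* (Anonymous, 2026, Proposition 3) says when this happens. Its model has uncorrelated constructs, independent errors, a common reliability and a prior proportional to a power of utility, and it measures value by population $R^2$. This note gives a shorter proof of all four parts under the same assumptions. The main step is to assign value to individual proposals rather than to constructs. The advantage of repetition, divided by the reliability, is then a visibly decreasing function on $[0,1]$. Its signs at the two endpoints give both the phase boundary and the two cases in which repetition loses. The proof is self-contained and uses none of the original three lemmas. It needs no coupling of the policies, no derivative and no separate estimate for the uninformative prior.

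## 1 INTRODUCTION

An agent with a fixed number of proposals can sample ideas independently, or it can refuse to name an idea twice. Independent sampling keeps returning to the ideas that its prior favours. Refusing repeats covers more ideas, but forces the agent towards those it considers less promising.

Take a budget of two proposals. If measurement is exact, a second look at the first idea adds nothing. If measurement is very noisy, the second look is worth almost as much as the first, and it can beat a first look at a weaker idea. Anonymous (2026) turns this tradeoff into a theorem for general budgets: repetition wins exactly when reliability is below a boundary. That result, Proposition 3, is the paper's main theoretical statement, and its appendix calls it the phase theorem.

The original proof groups measurements by construct. It computes the reliability of each group's average, shows that the groups contribute additively, and couples the two policies to weigh repeated constructs against omitted ones. Much of this work can be avoided by keeping the proposals separate. Both policies make the same number of proposals, so they can be compared term by term.

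Within the original model, this note makes two simplifications:

- **One identity for value.** Writing down the regression weights gives the value of any list of proposals. This replaces the reliability and additivity lemmas (Section 3).
- **One curve for the comparison.** The boundary, its positivity and the loss under an uninformative prior all follow from the endpoints of one decreasing function. This removes the coupling lemma and the estimate built on it (Section 4).

## 2 Related work

**Repetition in research agents.** The model and the theorem are due to Anonymous (2026), whose proof is the only earlier proof of the full statement that I know. Equation (2) below is a regrouping of a formula in that proof, and the argument for the concentrated-prior limit follows it too. Sen Gupta et al. (2026) study novelty instructions experimentally.

**Sampling with and without replacement.** Hoeffding (1963) compared the two schemes for uniform weights. Ben-Hamou et al. (2018) treat weights ordered like the values, using the first distinct terms of an infinite independent sequence. The same coupling underlies Lemma 3 of Anonymous (2026). Successive weighted draws are known to decrease stochastically. Yu (2012, proof of his equation (6)) credits this to Kochar & Korwar (2001) and proves it by exchanging two adjacent draws. The proof of part (c) below is Yu's argument, written out with the strict and equality cases needed here.

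**Weights for correlated measurements.** For $m$ measurements with common correlation $\rho$, the factor $1+(m-1)\rho$ is classical. It appears in the reliability formula of Spearman (1910) and Brown (1910), and as the design effect of Kish (1965). Its reciprocal is a standard weight for clustered observations (see Nevalainen et al., 2010). The elementary tools below are thus known. What is new is their arrangement into a shorter proof of the phase theorem.

## 3 REPETITION AND COVERAGE UNDER NOISE

**Constructs and measurements.** The outcome $y$ and the latent constructs $F_1,\dots,F_N$ have mean zero and variance one. Construct $i$ has utility $u_i=\operatorname{Cov}(F_i,y)$, with $u_1\ge\dots\ge u_N$. Proposal $t$ names a construct $z_t$ in a new wording and is annotated once. It yields the feature

$$X_t=F_{z_t}+\delta_t+\varepsilon_t,$$

where $\delta_t$ is wording error and $\varepsilon_t$ is annotation error. For each fixed list $z_1,\dots,z_K$, the assumptions are as follows.

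- **(A1)** Different constructs are uncorrelated.
- **(A2)** The reliabilities $\rho_{op}=1/\operatorname{Var}(F_{z_t}+\delta_t)$ and $\rho_a=\operatorname{Var}(F_{z_t}+\delta_t)/\operatorname{Var}X_t$ are the same for all proposals.
- **(A3)** The errors are independent of one another and of the constructs.
- **(A4)** The residual $y-\sum_i u_iF_i$ is independent of each error.
- **(A5)** The value of the list is $V=\max_w\operatorname{corr}(\sum_t w_tX_t,\,y)^2$.

The overall reliability is $\rho=\rho_a\rho_{op}\in(0,1]$.

**The two policies.** The prior is $p_i=u_i^\kappa/\sum_j u_j^\kappa$, with $\kappa\ge0$. The *restart* policy draws $Z_1,\dots,Z_K$ independently from $p$. The *no-repeat* policy draws $I_1,\dots,I_K$ in turn, each from $p$ conditioned on the constructs not yet drawn. Let $\Delta(\kappa,\rho)$ be the expected value of the restart list minus that of the no-repeat list. Let $m_i$ count the indices $t$ with $Z_t=i$.

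**Proposition 1** (Phase theorem; Anonymous, 2026, Proposition 3)**.** *Assume (A1)–(A5), $2\le K<N$ and $u_1>u_N>0$.*

*(a) $\Delta(0,\rho)<0$ for all $\rho\in(0,1]$, and $\Delta(\kappa,1)<0$ for all $\kappa\ge0$.*

*(b) For each $\kappa\ge 0$, the ratio $\Delta/\rho$ strictly decreases in $\rho$, and there is a number $\rho_b(\kappa)\in[0,1)$ such that $\Delta>0$ exactly when $\rho<\rho_b(\kappa)$. This number is positive whenever $\kappa>0$. If $u_1>u_2$, then*

$$\lim_{\kappa\to\infty}\rho_b(\kappa)=\rho^*:=\frac{K/Q_K-1}{K-1},\qquad Q_K=\sum_{i\le K}(u_i/u_1)^2 .$$

*(c) If $\kappa>0$, then $\mathbb E u_{I_1}>\dots>\mathbb E u_{I_K}$, whereas $\mathbb E u_{Z_t}=\mathbb E u_{I_1}$ for every $t$.*

*(d) If $u_i\ge u_j$, then $\Pr(m_i\ge k)\ge\Pr(m_j\ge k)$ for every $k$.*

The original statement has $\Delta(\kappa,1)\le0$ and $\rho_b\le1$. The strict forms come at no extra cost. Appendix A contains the complete proof.

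**Value per proposal.** Let $c_t$ be the number of *other* proposals that name the same construct as proposal $t$. The proof starts from the identity

$$V=\rho\sum_{t=1}^K\frac{u_{z_t}^2}{1+\rho c_t}.\tag{1}$$

In the no-repeat list every $c_t$ is zero. Writing $C_t$ for the counts in the restart list, (1) gives $\Delta=\rho D(\rho)$, where

$$D(\rho)=\sum_{t=1}^K\mathbb E\left[\frac{u_{Z_t}^2}{1+\rho C_t}-u_{I_t}^2\right].\tag{2}$$

This formula defines $D$ on all of $[0,1]$. At $\rho=0$ repeats carry no penalty, so only the quality of the draws matters. At $\rho=1$ repeats add nothing, so only coverage matters. The boundary is the zero of $D$.

## 4 WHERE THE PROOF BECOMES SHORTER

Table 1 compares the arguments step by step. It allows the earlier proof to use Yu's exchange argument in place of its own appeal to Chebyshev's sum inequality.

Table 1: Steps needed to reach the phase theorem from (A1)–(A5).

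| Claim | Earlier proof | This proof |
|---|---|---|
| Value of a list | Reliability lemma, then additivity lemma | One covariance check |
| Case $\rho=1$ | Coupling lemma on an infinite sequence | Probability of missing a construct |
| Case $\kappa=0$ | The coupling, label symmetry and a bound on reliability increments | $D(0)=0$ |
| Monotonicity | Derivative of a binomial mixture | Read off (2) |
| Positive boundary | First-order expansion in $\rho$, then decline of the draws | Decline of the draws is $D(0)>0$ |
| Limit in $\kappa$ | Concentration of the prior | Same |
| Part (c) | Yu's exchange | Same |
| Part (d) | Likelihood-ratio order | Counting uniform variables below $p_i$ |

**The uninformative prior is an equality case.** The earlier proof handles $\kappa=0$ by bounding the gain from repeats against the loss of coverage. Here the exchange formula for part (c), which is needed anyway, vanishes at $\kappa=0$. The curve $D$ therefore starts at zero, and it is negative afterwards because it decreases.

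## 5 DISCUSSION AND LIMITATIONS

**Implications for the boundary.** Equation (2) also bounds the boundary at finite $\kappa$. Under the assumptions of Proposition 1, put $A=K\,\mathbb E u_{Z_1}^2$ and $B=\sum_t\mathbb E u_{I_t}^2$. Since $C_t\le K-1$,

$$0=D(\rho_b)\ge\frac{A}{1+(K-1)\rho_b}-B,\qquad\text{so}\qquad\rho_b\ge\frac{A/B-1}{K-1}.$$

When $u_1>u_2$, the ratio $A/B$ tends to $K/Q_K$ as $\kappa\to\infty$, so the bound is exact in that limit.

**Limitations.** The earlier proof is already elementary, and the gain here is in length and in the number of separate arguments. The theorem still requires uncorrelated constructs, independent errors, a common reliability and population regression. Nothing here tests whether language-model agents meet those conditions.

**Conclusion.** In this model, a proposal's contribution is its stand-alone value divided by $1+\rho c$, where $c$ counts the other proposals of its construct. The phase boundary is the reliability at which this penalty cancels the better draws of the restart policy.

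## AI USE STATEMENT

An AI model wrote this note and its proofs. They have not been independently reviewed or formally verified.

## REPRODUCIBILITY STATEMENT

No data or computation is used. Citations give credit and context, and no step of the proof depends on them.

## A A DRAW-BY-DRAW PROOF

**Proof of identity (1).** By (A1)–(A4), $\operatorname{Var}X_t=1/\rho$ and $\operatorname{Cov}(y,X_t)=u_{z_t}$. For $s\ne t$, $\operatorname{Cov}(X_s,X_t)$ is $1$ if $z_s=z_t$ and $0$ otherwise. Put

$$w_t=\frac{\rho\,u_{z_t}}{1+\rho c_t},\qquad \hat y=\sum_t w_tX_t .$$

Proposals of the same construct have the same weight, so

$$\operatorname{Cov}(\hat y,X_t)=w_t(1/\rho+c_t)=u_{z_t}=\operatorname{Cov}(y,X_t).$$

Thus $y-\hat y$ is uncorrelated with every feature, and $\hat y$ is a best linear predictor of $y$. Its $R^2$ is $\operatorname{Cov}(\hat y,y)=\sum_t w_tu_{z_t}$, which is (1). Equation (2) follows by taking expectations. □

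**Proof of Proposition 1.** *(c)* Fix $1\le r<K$ and condition on $I_1,\dots,I_{r-1}$. Let $q$ be the prior conditioned on the remaining constructs. The next two draws are $i$ and then $j\neq i$ with probability $q_iq_j/(1-q_i)$. For a strictly increasing function $h$, pairing $(i,j)$ with $(j,i)$ gives

$$\mathbb E\big[h(u_{I_r})-h(u_{I_{r+1}})\mid I_1,\dots,I_{r-1}\big]=\sum_{i<j}q_iq_j\Big(\frac1{1-q_i}-\frac1{1-q_j}\Big)\big(h(u_i)-h(u_j)\big),\tag{3}$$

where the sum is over remaining constructs. Every term is nonnegative, because $u_i\ge u_j$ and $q_i\ge q_j$. If $\kappa=0$, every term is zero. If $\kappa>0$, the term $(1,N)$ is positive whenever both constructs remain, which has positive probability since $r-1\le N-2$.

Hence $\mathbb E h(u_{I_r})$ is constant in $r$ for $\kappa=0$ and strictly decreasing for $\kappa>0$. Each $Z_t$ has the law of $I_1$, so $h(u)=u$ gives (c).

*(a) and (b)* The laws of the draws do not depend on $\rho$, and $C_1\ge1$ with positive probability. By (2), $D$ is therefore continuous and strictly decreasing on $[0,1]$.

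At the left endpoint,

$$D(0)=\sum_{t=1}^K\big(\mathbb E u_{I_1}^2-\mathbb E u_{I_t}^2\big).$$

By (3) with $h(u)=u^2$, this is zero for $\kappa=0$ and positive for $\kappa>0$.

At the right endpoint, the terms of (1) belonging to a construct $i$ in the list sum to $u_i^2$. Restarts miss $i$ with probability $(1-p_i)^K$, so

$$D(1)=\sum_{i=1}^N u_i^2\Big[\Pr\big(i\notin\{I_1,\dots,I_K\}\big)-(1-p_i)^K\Big].$$

As long as $i$ remains, a no-repeat draw selects it with probability at least $p_i$, and strictly more from the second draw on. Every bracket is thus negative, and $D(1)<0$.

It follows that $D$ has a unique zero $\rho_b\in[0,1)$, and that $\rho_b=0$ exactly when $\kappa=0$. Since $\Delta=\rho D(\rho)$, this proves (a) and all of (b) except the limit.

For the limit, suppose $u_1>u_2$ and let $\kappa\to\infty$. Then $p_j/p_i\to0$ whenever $u_j<u_i$. With probability tending to one, every draw therefore takes a best available construct, so that $Z_t=1$, $C_t=K-1$ and $u_{I_t}=u_t$ for all $t$. For each fixed $\rho$, (2) gives

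$$D(\rho)\longrightarrow u_1^2\Big(\frac{K}{1+(K-1)\rho}-Q_K\Big).$$

The right side is positive for $\rho<\rho^*$ and negative for $\rho>\rho^*$, and $\rho^*\in(0,1)$ because $1<Q_K<K$. For every small $\eta>0$, eventually $D(\rho^*-\eta)>0>D(\rho^*+\eta)$, and then $|\rho_b-\rho^*|<\eta$.

*(d)* Let $U_1,\dots,U_K$ be independent and uniform on $[0,1]$. Then $m_i$ has the law of $\#\{t:U_t\le p_i\}$. This count is nondecreasing in $p_i$, and $u_i\ge u_j$ implies $p_i\ge p_j$. □

### A.1 Related forms of the statements

The original proof records some stronger forms of (a) and (d) along the way. They are not needed for Proposition 1, but those below also have short derivations.

**Pathwise comparison at $\rho=1$.** Set $I_t=Z_t$ unless $Z_t\in\{I_1,\dots,I_{t-1}\}$. In that case, draw $I_t$ afresh from the prior conditioned on the remaining constructs. Either way, $I_t$ has the required conditional law. The no-repeat list then contains every construct in the restart list, so at $\rho=1$ its value is at least as large on every path. This is a finite version of the coupling in Section 2.

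**Size of the loss at $\kappa=0$.** Let $\bar u_2=N^{-1}\sum_iu_i^2$, and let $n_K$ be the number of distinct restart draws. Each construct appears with probability $\mathbb E n_K/N$ under restarts and $K/N$ under no-repeat, so $D(1)=-\bar u_2\,\mathbb E(K-n_K)$. By (2), $D$ is convex, and $D(0)=0$. Hence

$$\Delta\le\rho^2D(1)=-\rho^2\,\bar u_2\,\mathbb E(K-n_K),$$

which is the estimate in the original proof.

**Likelihood ratios.** The ratio $\Pr(m_i=k)/\Pr(m_j=k)$ is proportional to $\big[p_i(1-p_j)/\{p_j(1-p_i)\}\big]^k$. It is nondecreasing in $k$ when $u_i\ge u_j$.

**Restarts with several proposals per call.** Suppose each restart is an independent no-repeat list of a fixed length, and let $u_i\ge u_j$. A list $z$ has probability $\prod_t p_{z_t}/(1-\sum_{s<t}p_{z_s})$. Replacing $j$ by $i$ is a bijection from lists containing $j$ but not $i$ to lists containing $i$ but not $j$, and it does not decrease this probability. So a call includes $i$ with at least the probability that it includes $j$, a known ordering (Milbrodt, 1992; see Yu, 2012, equation (16)). The proof of (d) then applies with one uniform variable per call and these inclusion probabilities in place of $p_i$ and $p_j$.
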